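# On Last-Iterate Convergence of Independent REINFORCE in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In independent REINFORCE, every agent updates a softmax policy from one sampled episode. We prove that in every finite Markov potential game the policies converge almost surely to a Nash equilibrium, for step sizes of order $t^{-\alpha}$ with $1/2<\alpha\le1$. No exploration, regularization, batching or nondegeneracy is needed. We also show that convergence can fail for every $\alpha\in[0,1/2]$. The proof rests on a convergence theorem for stochastic gradient descent whose iterates may escape to infinity.

## 1 Introduction

In a Markov potential game, several agents control a common Markov chain, and one function $\Phi$ records the gain from every unilateral change of policy. Fully cooperative problems are the main example. The simplest learning rule is for each agent to run REINFORCE (Williams, 1992) on its own softmax policy, ignoring the others. One would like the joint policy to converge to a Nash equilibrium.

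Zhang et al. (2022) prove this under three assumptions: gradients are exact, every policy visits every state, and the stationary policies are isolated. They pose the removal of the last assumption as an open question. It fails, for instance, when an agent has two interchangeable actions.

Two obstacles stand in the way of a general result. First, the logits diverge whenever the policy approaches the boundary of the simplex, so the usual Łojasiewicz argument does not apply. Second, even for bounded iterates, that argument has been made to tolerate sampling noise only for step sizes $t^{-\alpha}$ with $\alpha>2/3$. This work removes both obstacles.

### 1.1 Our contributions

1. Theorem 3.1: For $1/2<\alpha\le1$, independent REINFORCE converges almost surely to a Nash equilibrium, with none of the three assumptions above.
2. Theorem 3.2: For the same exponents, every linear functional of the stochastic gradient descent (SGD) iterates converges in $[-\infty,\infty]$, for a broad class of nonconvex softmax objectives. For bounded iterates and analytic objectives, this lowers the threshold for iterate convergence from $2/3$ to $1/2$.
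3. Theorem 3.3: The threshold $1/2$ cannot be lowered.

### 1.2 Related works

**Markov potential games.** Fox et al. (2022) assume isolated stationary points for natural policy gradient, and Chen et al. (2022) assume that the softmax parameters converge. Leonardos et al. (2022) bound the Nash gap of the best iterate of a projected method with forced exploration. Etesami (2026) and arXiv:2612.40623 give Nash-regret or last-iterate bounds for other decentralized algorithms. For one agent, softmax policy gradient is analyzed by Agarwal et al. (2021), and finite-horizon REINFORCE by Robertson et al. (2025). Section 6 uses conservation of the sum of logits, as the former do, and an exploration property similar to that of the latter.

**Iterate convergence of SGD.** For bounded iterates, Tadić (2015) requires $\alpha>3/4$ and Dereich and Kassing (2024) require $\alpha>2/3$. The latter is the best range known to us. Lai and Song (2025) treat bounded subgradient sequences with steps of order $1/t$ using Lipschitz stratifications.

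**Gradient flows at infinity.** Convergence in direction is proved by Ji and Telgarsky (2020) for homogeneous networks and by Do et al. (2026) for definable potentials. See also the non-oscillation results of arXiv:2612.33902. These concern noise-free flows.

**Techniques.** Our dimension reduction adapts the control function of Kurdyka et al. (2000). Our near-gradients are an approximate form of the conservative fields of Bolte and Pauwels (2021). Testing against Lipschitz vector fields is in the spirit of Mostowski (1985), and Lemma 5.1 is an estimate of the type introduced by Young (1936).

### 1.3 Notations

The Euclidean norm is $|\cdot|$, and $\Delta x_n=x_{n+1}-x_n$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Constants may depend on the sample path.

## 2 Background

Consider a stochastic game with finitely many agents, states and actions, rewards in $[-1,1]$, discount $\gamma\in[0,1)$, and an arbitrary initial distribution $\mu$. For a stationary product policy $\pi$, let $J_i(\pi)$ be the discounted return of agent $i$. Let $A_i^\pi(s,a)$ be its advantage, averaged over the other agents' actions, and let $d^\pi(s)=\sum_h\gamma^h\Pr(s_h=s)$. The policy $\pi$ is a *Nash equilibrium* if no agent can increase its return by changing only its own policy.

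**Definition 2.1.** The game is a *Markov potential game* if some function $\Phi$ satisfies
$$J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\quad\text{for all } i,\pi,\pi_i'.$$

**Definition 2.2** (Independent REINFORCE). Let $\pi_{t,i}(a|s)\propto\exp\theta_t(i,s,a)$. In round $t$ the agents play one episode from $\mu$, which stops after each step with probability $1-\gamma$. Let $G_{i,h}$ be the total reward of agent $i$ from step $h$ onward. Then
$$\theta_{t+1,i}=\theta_{t,i}+\eta_t\sum_h G_{i,h}\,\nabla_{\theta_i}\log\pi_{t,i}(a_{i,h}|s_h).$$

The sum has uniformly bounded moments of every order. By the policy gradient theorem, the conditional mean of its $(s,a)$ entry is
$$\frac{\partial\Phi}{\partial\theta(i,s,a)}=d^{\pi_t}(s)\,\pi_{t,i}(a|s)\,A_i^{\pi_t}(s,a).\tag{1}$$

**Definition 2.3.** A sequence $x_t\in\mathbb R^d$ is *totally convergent* if $\langle w,x_t\rangle$ has a limit in $[-\infty,\infty]$ for every $w$.

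This is convergence in the astral space of Dudík et al. (2022). The name is from Wang and Scott (2023), who require it for coordinates and their differences. Section 6 uses it in that form.

Throughout, *definable* refers to $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and real powers. We use three standard facts.

- **(O1)** The structure is o-minimal. In particular, it has definable choice and the usual dimension theory, and the members of a definable family of univariate functions are piecewise $C^1$ and monotone with boundedly many pieces (van den Dries and Miller, 1996).
- **(O2)** A definable function that is positive near $+\infty$ is asymptotic to $cs^a$. Only finitely many exponents $a$ occur in a definable family (Miller, 1994).
- **(O3)** Hausdorff limits of compact members of a definable family are definable (Lion and Speissegger, 2004). By compactifying, the same holds for Kuratowski limits of arbitrary members.

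**Theorem 2.4** (Fefferman and Shvartsman, 2018). *There are constants $N_d,L_d$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a finite metric space. If every set of at most $N_d$ points has a $1$-Lipschitz selection, then the whole space has an $L_d$-Lipschitz selection.*

The theorem extends to finite pseudometric spaces: add $\epsilon$ to all distances between distinct points and let $\epsilon\to0$.

## 3 Main results

The step sizes are deterministic, with $\eta_t\asymp t^{-\alpha}$. Put $\tau_t=\sum_{k<t}\eta_k$.

**Theorem 3.1.** *Let $1/2<\alpha\le1$. In every Markov potential game and from every initialization, the policies $\pi_t$ of independent REINFORCE converge almost surely to a Nash equilibrium $\pi_\infty$. Moreover, $|\Phi(\pi_t)-\Phi(\pi_\infty)|=O(1/\tau_t)$ almost surely.*

**Theorem 3.2.** *Let $1/2<\alpha\le1$ and $\theta_{t+1}=\theta_t-\eta_t(\nabla F(\theta_t)+\zeta_t)$, where the $\zeta_t$ are martingale differences with $\sup_t\mathbb E|\zeta_t|^p<\infty$ for all $p$.*

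*(a) Suppose $F$ is bounded, $\nabla F$ is bounded and Lipschitz, and $y\mapsto F(\log y)$ is definable on $(0,\infty)^d$. Then almost surely $\theta_t$ is totally convergent, and $F(\theta_t)$ converges at rate $O(1/\tau_t)$.*

*(b) Suppose instead that $F$ is real analytic. Then $\theta_t$ converges almost surely on the event that it is bounded.*

Part (a) covers any function of finitely many softmaxes of linear maps of $\theta$, provided it is analytic near the closed simplices. Log-linear policies are one example.

*Proof sketch of Theorem 3.2.* The usual descent inequality loses $\eta_t^2$ per step, or $t^{1-2\alpha}$ between times $t$ and $2t$. This is below the natural scale $1/\tau_t$ only if $\alpha>2/3$. We show that the losses do not accumulate. Once path length is replaced by net displacement, the loss over the whole window is $O(t^{\epsilon-\alpha})$, which is below $1/\tau_t$ for $\alpha>1/2$.

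With this inequality, the iterates either converge or escape along a single direction $v$. In the second case, their projection onto $v^\perp$ satisfies the same hypotheses on a logarithmic clock, and we induct on the dimension. ∎

**Theorem 3.3.** *Let $0\le\alpha\le1/2$. There is a Markov potential game in which, almost surely, $\pi_t$ does not converge.*

The following sections prove these results. Omitted proofs of lemmas are in the appendix.

## 4 Near-gradients

We distinguish *ordinary* and *logarithmic* variables. A set or map is *tame* if it becomes definable when every logarithmic variable is replaced by its exponential. The following rules are immediate.

- Real linear combinations and maxima of logarithmic variables are logarithmic.
- The logarithm of a positive ordinary variable is logarithmic.
- A bounded variable can be regarded as being of either kind.
- The derivative $y'/y$ of a logarithmic variable $\log y$ is ordinary.

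We consider points $(x,z,g,e)\in\mathbb R^d\times\mathbb R\times\mathbb R^d\times(0,\infty)$, read as position, height, slope and tolerance. Here $x,z$ are logarithmic and $g,e$ are ordinary. Curves are parameterized by $u\in[0,1]$ and need not be continuous.

A family of functions on $[0,1]$ is *tight* if for every $\epsilon>0$ there is $M$ such that each member is bounded by $M$ in absolute value off a set of measure $\epsilon$. Sums and products of tight families are tight.

**Lemma 4.1.** *For a definable family of functions $h$, the family $h'/h$ is tight, with $0/0=0$. In particular, derivatives of logarithmic variables along a tame family of curves are tight.*

**Definition 4.2.** A tame set $\Gamma$ is a *near-gradient* if $(z'-\langle g,x'\rangle)/e$ is tight for every tame family of curves in $\Gamma$.

By the chain rule, $\{(x,F(x),\nabla F(x),e):e>0\}$ is a near-gradient for $F$ as in Theorem 3.2(a). The same holds for analytic $F$ with $x$ restricted to a box.

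**Lemma 4.3.** *Let $(x,z,g,e)$ range over a near-gradient. Each of the following also forms a near-gradient:*

*(a) the points $(x,z,\tilde g,\tilde e)$ with $C\tilde e\ge e+|\tilde g-g|$, for a fixed $C>0$;*

*(b) the points $(x,\log z,g/z,e/z)$ with $0<z<1$;*

*(c) the points $(Px,\ z+m\langle v,x\rangle,\ Pg,\ e+|\langle g,v\rangle+m|)$, where $m\in\mathbb R$, $v$ is a unit vector, and $P$ projects onto $v^\perp$.*

**Lemma 4.4.** *Let $(x,z,g,e)$ range over a near-gradient.*

*(a) There is $a>0$ such that $z\le-1/a$ implies $|g|+e\ge a$.*

*(b) For every $(v,\beta)\in\mathbb R^{d+1}$ there is $a>0$ such that, if $R\ge1/a$ and $|(x,z)-R(v,\beta)|\le aR$, then*
$$|\langle g,v\rangle-\beta|\le\exp(-aR)(1+|g|)+e/a.$$

A *rescaling* of $\Gamma$ is the set of points
$$\big((x-x^\circ)/w,\ (z-z^\circ)/\rho,\ wg/\rho,\ e/\rho\big),\qquad (x,z,g,e)\in\Gamma,$$
whose first two entries lie in a fixed ball. Its parameters are $x^\circ,z^\circ$ and $w,\rho\in(0,1]$.

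**Lemma 4.5.** *Let $\Gamma_\infty$ be the part with $e>0$ of a Kuratowski limit of rescalings of a near-gradient. There are closed sets $\mathbb R^{d+1}=Y_{d+1}\supset\dots\supset Y_{-1}=\emptyset$ such that each $S_k=Y_k\setminus Y_{k-1}$ is a $C^1$ submanifold, and each $p\in S_k$ has a constant $C_p$ with*
$$|\langle g,v\rangle-\beta|\le C_p\,e\,|(v,\beta)|\quad\text{for all }(p,g,e)\in\Gamma_\infty,\ (v,\beta)\in T_pS_k.$$

The next result lets us average any number of slopes.

**Proposition 4.6.** *For every near-gradient $\Gamma$ there is a near-gradient $\Gamma^\sharp$ with the following property. Let $(x_k,z_k,g_k,e_k)\in\Gamma$ for $0\le k<n$, let $w_k\ge0$ sum to one, and let $e\le1$. Suppose $|z_k-z_0|\le e$ and $e_k\le e$ for all $k$, and*
$$\Big|\sum_kw_k\langle X_k-X_0,g_k\rangle\Big|\le e\quad\text{whenever }|X_k-X_l|\le|x_k-x_l|\text{ for all }k,l.\tag{2}$$
*Then $(x_0,z_0,\sum_kw_kg_k,e)\in\Gamma^\sharp$.*

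*Proof.* Let $\varrho(x,\tilde x)=\min(|x-\tilde x|,1)$. For $e\le1$, let $\mathcal K(x,z,e)$ be the set of $(v,\beta)$ with the following property. For any $N_d$ points $(x_i,z_i,g_i,e_i)\in\Gamma$, not necessarily distinct, with $|z_i-z|\le e$ and $e_i\le e$, there are vectors $X_i$ such that
$$|\langle g_i,X_i\rangle-\beta|\le e,\qquad|X_i-v|\le\varrho(x_i,x),\qquad|X_i-X_j|\le\varrho(x_i,x_j).\tag{3}$$
Define the tame set
$$\Gamma^\sharp=\{(x,z,g,e):0<e\le1,\ |\langle g,v\rangle-\beta|\le(1+L_d)e\ \text{ for all }(v,\beta)\in\mathcal K(x,z,e)\}.$$

*The averaging property.* Let $(v,\beta)\in\mathcal K(x_0,z_0,e)$. Apply Theorem 2.4 to the sets
$$\{X:|\langle g_k,X\rangle-\beta|\le e,\ |X-v|\le\varrho(x_k,x_0)\}.$$
We obtain an $L_d$-Lipschitz selection $X_k$ with $X_0=v$. By (2),
$$\Big|\sum_kw_k\langle g_k,v\rangle-\beta\Big|\le\sum_kw_k|\langle g_k,X_k\rangle-\beta|+\Big|\sum_kw_k\langle g_k,X_k-X_0\rangle\Big|\le(1+L_d)e.$$

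*The near-gradient property.* Take a tame family of curves in $\Gamma^\sharp$ and $\epsilon>0$. It suffices to find $M$ such that $(x',z')/M\in\mathcal K(x,z,e)$ off a set of measure $\epsilon$.

Treat $M$ as an extra parameter of the family. Wherever the membership fails, choose definably $N_d$ points of $\Gamma$ that witness the failure. Elsewhere choose a fixed point of $\Gamma$. On the failure set, the following families are tight:
$$\frac{z_i'-\langle g_i,x_i'\rangle}{e_i},\qquad\frac{z_i'-z'}{z_i-z},\qquad\frac{|x_i'-x'|}{\varrho(x_i,x)},\qquad\frac{|x_i'-x_j'|}{\varrho(x_i,x_j)}.$$
The first is tight by Definition 4.2. For the others, apply the first part of Lemma 4.1 to the coordinate differences where the distance is at most $1$, and its second part elsewhere.

So all these quantities are at most $M_0$ off a set of measure $\epsilon$, with $M_0$ independent of $M$. For $M=2M_0$, the vectors $X_i=x_i'/M$ satisfy (3) off that set, which no witness allows. Hence the failure set has measure at most $\epsilon$. ∎

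## 5 Proof of Theorem 3.2

We first prove a descent inequality for long windows, and then a deterministic convergence theorem. Probability enters only at the end.

Fix a near-gradient $\Gamma$ and $\kappa,\epsilon\in(0,1)$. For a sequence $(x_k,z_k)$ with steps $\lambda_k>0$, put
$$\lambda_{ij}=\sum_{i\le k<j}\lambda_k,\qquad E_\kappa(i,j)=z_j-z_i+\kappa\frac{|x_j-x_i|^2}{\lambda_{ij}},\qquad E_\kappa(i,i)=0.$$
By Cauchy–Schwarz, $E_\kappa(i,j)\le E_\kappa(i,l)+E_\kappa(l,j)$ for $i\le l\le j$.

A finite sequence, indexed by $0,\dots,n$, is a *$\delta$-chain* if $x_{k+1}=x_k-\lambda_kg_k+\xi_k$ and:

- **(C1)** $(x_k,z_k,g_k,e_k)\in\Gamma$ for some $e_k\le\delta+|\Delta z_k|$;
- **(C2)** $E_\kappa(k,k+1)\le\delta$;
- **(C3)** $|\sum_{i\le k<j}\xi_k|^2\le\delta\lambda_{ij}$ for all $i<j$.

Given bounds $\lambda_k\in[\lambda_-,B\lambda_-]$, write $\Lambda=\lambda_{0n}$ and $\varphi(\lambda)=B\delta(\lambda/\lambda_-)^\epsilon$.

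**Lemma 5.1.** *There is $C_0=C_0(\kappa,\epsilon)$ with the following property. Suppose $K\ge1$ and a $\delta$-chain satisfies $E_{\kappa/2}(i,j)\le K\varphi(\lambda_{ij})$ for all $i<j$. Then*
$$\Big(x_0,\ z_0,\ \frac1\Lambda\sum_k\lambda_kg_k,\ e\Big)\in\Gamma^\sharp\quad\text{whenever}\quad C_0\big(|z_n-z_0|+K\varphi(\Lambda)\big)\le e\le1.$$

**Proposition 5.2.** *There is $K=K(\Gamma,\kappa,\epsilon)\ge1$ such that every $\delta$-chain with $K\varphi(\Lambda)\le\min(1,1/\Lambda)$ satisfies $E_{\kappa/2}(0,n)\le K\varphi(\Lambda)$.*

*Proof.* Suppose not. For each $K=\nu\in\mathbb N$, take a counterexample with the fewest steps, and put $\rho=\nu\varphi(\Lambda)$. Then $B\delta=o(\rho)$ as $\nu\to\infty$. By minimality, every proper window satisfies
$$E_{\kappa/2}(i,j)\le\rho(\lambda_{ij}/\Lambda)^\epsilon.\tag{4}$$
By subadditivity and (C2), the full window satisfies $\rho<E_{\kappa/2}(0,n)\le2\rho$.

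**Claim.** *For any windows $(a,b)$, depending on $\nu$, with $z_a-z_b\le8\rho$, we have $\limsup_\nu E_\kappa(a,b)/\rho\le0$.*

The Claim yields a contradiction as follows. Applied to the full window, it forces $z_0-z_n>8\rho$ for large $\nu$. Let $b$ be the first index with $z_0-z_b\ge4\rho$. Take $a=0$ if $z_0-z_b\le8\rho$, and $a=b-1$ otherwise. In both cases $z_a-z_b\ge4\rho$, and $E_\kappa(a,b)\le o(\rho)$ by the Claim or by (C2). Therefore
$$E_{\kappa/2}(a,b)=\tfrac12E_\kappa(a,b)-\tfrac12(z_a-z_b)\le-2\rho+o(\rho).$$
Adding (4) for the windows $(0,a)$ and $(b,n)$ gives $E_{\kappa/2}(0,n)\le o(\rho)$, a contradiction.

We now prove the Claim, passing freely to subsequences. If $\lambda_{ab}/(B\lambda_-)$ is bounded, the window has $O(B)$ steps, and $E_\kappa(a,b)\le O(B\delta)=o(\rho)$. So assume this ratio tends to infinity.

*Passing to a limit.* Rescale time by $\lambda_{ab}$, height by $\rho$, and position by $w=\sqrt{\rho\lambda_{ab}}\le1$, taking $(x_a,z_a)$ as the origin. We obtain step functions $(x^\nu,z^\nu)$ on $[0,1]$ whose mesh tends to zero. At grid points $s<t$,
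$$z^\nu(t)-z^\nu(s)+\frac\kappa2\frac{|x^\nu(t)-x^\nu(s)|^2}{t-s}\le2(t-s)^\epsilon.\tag{5}$$
In particular $-10\le z^\nu\le2$, and the $x^\nu$ are uniformly $\frac12$-Hölder on their grids. So we may assume that $x^\nu$ converges uniformly to a continuous $x$, and that $z^\nu$ converges at all rationals.

By (5), the latter limit has one-sided limits everywhere. Let $z$ be its right-continuous version on $[0,1)$. It has countably many jumps, all downward, and $z^\nu\to z$ at its continuity points in $(0,1)$. We may also assume that the corresponding rescalings of $\Gamma^\sharp$ converge, which defines $\Gamma_\infty$.

Put $p(s)=(x(s),z(s))$ and $e(s,t)=C_0(|z(t)-z(s)|+3(t-s)^\epsilon)$. We have
$$\Big(p(s),\ -\frac{x(t)-x(s)}{t-s},\ e(s,t)\Big)\in\Gamma_\infty\quad\text{whenever }s<t<1\text{ and }e(s,t)<1.\tag{6}$$
At continuity points this follows from Lemma 5.1 with $K=2\nu$, since by (C3) the rescaled noise is at most $\sqrt{\delta/\rho}\to0$. At other points it follows by approximation from the right.

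*The limit descends.* Let $E(s,t)=z(t)-z(s)+\kappa|x(t)-x(s)|^2/(t-s)$, and take $Y_k,S_k$ from Lemma 4.5. We show by downward induction on $k$ that $E(s_0,t_0)\le0$ whenever $p$ avoids $Y_{k-1}$ on $[s_0,t_0]\subset[0,1)$. This is vacuous for $k=d+2$.

Assume it for $k+1$ and fix $\sigma>0$. Let $s$ be the supremum of the $t\in[s_0,t_0]$ with $E(s_0,t)\le\sigma(t-s_0)$. Since $z$ only jumps downward, $s$ itself satisfies this inequality. If $s<t_0$, we contradict subadditivity by finding $t\in(s,t_0]$ with $E(s,t)\le\sigma(t-s)$. There are two cases.

If $p$ avoids $Y_k$ on some interval $(s,t]$, the induction hypothesis and right-continuity give $E(s,t)\le0$.

Otherwise $p(t)\in S_k$ along a sequence $t\downarrow s$. Then $p(s)\in S_k$, because $Y_k$ is closed, and $e(s,t)\to0$. By (6) and Lemma 4.5, the vertical vector $(0,1)$ is not tangent to $S_k$ at $p(s)$. Hence $p(t)-p(s)=(\Delta x,\Delta z)$ is within $o(|\Delta x|)$ of a tangent vector of norm $O(|\Delta x|)$. Applying Lemma 4.5 to that vector, with $h=t-s$, gives
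$$\Delta z+\frac{|\Delta x|^2}h=o\Big(|\Delta x|+\frac{|\Delta x|^2}h\Big)=o\Big(h+\frac{|\Delta x|^2}h\Big).$$
Since $\kappa<1$, we get $E(s,t)\le o(h)$.

Thus $s=t_0$, and letting $\sigma\to0$ completes the induction. The case $k=0$ says that $E(s,t)\le0$ for all $s<t<1$. Letting $s\downarrow0$ and $t\uparrow1$ through continuity points, and using (5) on the two end intervals, proves the Claim. ∎

**Proposition 5.3.** *Let $(x_k,z_k)$ be an infinite sequence with steps $\lambda_k\asymp k^{-\alpha}$, where $0<\alpha<1$. Put $\tau_k=\sum_{i<k}\lambda_i$. Suppose that $z_k=o(\tau_k)$ and that, for some $c>0$, every finite stretch starting at a large index $k$ is a $\tau_k^{-1-c}$-chain. Then $x_k$ is totally convergent, and $z_k$ converges at rate $O(1/\tau_k)$.*

*Proof.* We use induction on $d$. The hypothesis is needed only in Step 4, which cannot occur when $d=0$.

**Step 1: long windows.** On a window with $\tau_j\le\tau_i^{1+b}$, $b\le1$, we may take $B=O(\tau_i^{b\alpha/(1-\alpha)})$, and $\lambda_{ij}/\lambda_-$ is at most a fixed power of $\tau_i$. Choose $\epsilon$ and $b<1/2$ so small that $K\varphi(\lambda_{ij})\le\tau_i^{-1-8b}$ for large $i$. On such windows, Proposition 5.2 gives
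$$E_{\kappa/2}(i,j)\le\tau_i^{-1-8b}.\tag{7}$$
By Lemma 5.1, (C3) and Lemma 4.3(a), there is a near-gradient $\Gamma_1$ such that
$$\Big(x_i,\ z_i,\ -\frac{x_j-x_i}{\lambda_{ij}},\ |z_j-z_i|+\sqrt{\tau_i^{-1-8b}/\lambda_{ij}}\Big)\in\Gamma_1,\tag{8}$$
provided $|z_j-z_i|$ is below a fixed constant.

**Step 2: the heights converge.** The errors in (7) are summable over windows on which $\tau$ doubles, so $z_k$ has a limit in $[-\infty,\infty)$. Cut time into windows of length between $1$ and $2$. Their height increments are at most $o(1)$, and $z_k=o(\tau_k)$, so the increments tend to zero along a subsequence. By (7), the slope and tolerance in (8) then tend to zero as well. Lemma 4.4(a) rules out $z_k\to-\infty$. We subtract the limit and assume $z_k\to0$.

In the rest of this step and in Step 3, $n$ indexes a subsequence with $\Lambda_n:=\tau_{n+1}-\tau_n\sim\tau_n^{1-b}$. Put
$$D_n=z_n+\tau_n^{-1-2b},\qquad\ell_n=-\log D_n,\qquad q_n=1-D_{n+1}/D_n\le\Delta\ell_n.$$
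By (7),
$$D_n-D_{n+1}\gtrsim|\Delta x_n|^2/\Lambda_n+\tau_n^{-1-3b}.\tag{9}$$
The same holds if the term added to $z_n$ is halved. Hence $D_n\downarrow0$ and $D_n\ge\frac12\tau_n^{-1-2b}\ge\tau_n^{-2}$ for large $n$.

Call $n$ *quiet* if $D_n\le\tau_n^{-1-b}$, and *active* otherwise. By (9) and Cauchy–Schwarz, the quiet steps with $\tau_n\in[T,2T]$ have total length $O(T^{-b/2})$. So all quiet steps together have finite length.

For active $n$ we have $z_n\sim D_n$. Put $h_n=\Lambda_nz_n$ and $p_n=-\Delta x_n/h_n$. Let $\Gamma_2$ be obtained from $\Gamma_1$ by Lemma 4.3(b). Then (8) and (9) give
$$(x_n,\log z_n,p_n,e_n)\in\Gamma_2\ \text{ with }e_n\lesssim q_n,\qquad h_n|p_n|^2\lesssim q_n.$$
Lemma 4.4(a) gives $|p_n|+q_n\gtrsim1$, so $q_n\gtrsim\min(h_n,1)$. Thus, for active $n$,
$$1/D_{n+1}-1/D_n\gtrsim\min(\Lambda_n,1/D_n).$$
For quiet $n$, $1/D_{n+1}\ge\tau_n^{1+b}$. Since $\Lambda_n=o(\tau_n)$, induction yields $D_n\lesssim1/\tau_n$.

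By (7), $z_k=O(1/\tau_k)$ along the original sequence. Also, its positions between the indices $n$ and $n+1$ are within $o(1)$ of $x_n$. Finally, for active $n$ and every $a>0$,
$$h_n\lesssim\tau_n^{-b}\le D_n^{b/2},\qquad h_n(1+|p_n|)^2\lesssim q_n,\qquad\sum_nD_n^aq_n<\infty.\tag{10}$$
The last bound follows from $D_n^aq_n\lesssim D_n^a-D_{n+1}^a$.

**Step 3: convergence or escape.** Let $R_n=|x_n|$.

*Case 1: $\liminf R_n/\ell_n=0$.* Apply Lemma 4.4(b) to $\Gamma_2$ with $(v,\beta)=(0,-1)$. There is $a>0$ such that every large active $n$ with $R_n\le a\ell_n$ satisfies $1\lesssim D_n^a(1+|p_n|)+q_n$. Multiplying by $|\Delta x_n|=h_n|p_n|\lesssim\sqrt{h_n}$ gives
$$|\Delta x_n|\lesssim(D_n^a+\sqrt{h_n})\,q_n.$$
By (10), the steps with $R_n\le a\ell_n$ have finite total length. Start at a sufficiently large $n$ with $R_n\le a\ell_n/2$. Since $\ell_n\uparrow\infty$, the inequality $R_n\le a\ell_n$ then holds forever. Hence $x_n$ converges, and we are done.

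*Case 2: $\ell_n\lesssim R_n$.* Set $h_n=0$ for quiet $n$. By (10), $R_n\asymp\ell_n$ and $\sum_{i<n}h_i\lesssim R_n$. Let $m=\limsup\ell_n/R_n\in(0,\infty)$. Choose a subsequence on which $(x_n,\ell_n)/R_n\to(v,m)$, and put $r_n=\langle v,x_n\rangle$.

There are a neighborhood $U$ of $(v,m)$ and numbers $\sigma_n\ge0$ with $\sum_{i<n}\sigma_i=o(R_n)$ such that, for large $n$,
$$\Delta R_n\le h_n\ell_n/R_n+\sigma_n,\tag{11}$$
$$|\Delta r_n-mh_n|\le\sigma_n\quad\text{if }(x_n,\ell_n)/R_n\in U.\tag{12}$$
To see this, note that quiet steps have summable length, so it suffices to obtain errors $o(q_n)$ on active steps. For (12), apply Lemma 4.4(b) at $(v,-m)$, multiply by $h_n$, and use (10). For (11), do the same at the limit of any convergent subsequence of $(x_n,-\ell_n)/R_n$. This shows that $\langle x_n/R_n,\Delta x_n\rangle=h_n\ell_n/R_n+o(q_n)$. The remaining term $|\Delta x_n|^2/(2R_n)$ is also $o(q_n)$.

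Fix a small $\varepsilon>0$ and take $n_0$ far along the chosen subsequence. Suppose $(x_i,\ell_i)/R_i\in U$ for $n_0\le i<n$. Sum (11) and (12), using $\ell_i/R_i\le m+\varepsilon$ and $R_{n_0}\lesssim R_n$. With constants independent of $\varepsilon$, we get
$$R_n-r_n+\sum_{n_0\le i<n}h_i\,(m-\ell_i/R_i)_+=O(\varepsilon R_n).$$
In particular, $|x_n/R_n-v|=O(\sqrt\varepsilon)$.

Let $l$ be the last index in $[n_0,n]$ with $\ell_l/R_l\ge m-\sqrt\varepsilon$. The display gives $\sum_{l<i<n}h_i=O(\sqrt\varepsilon R_n)$, so $R_n-R_l\le O(\sqrt\varepsilon R_n)$ by (11). Therefore
$$\ell_n\ge\ell_l\ge(m-O(\sqrt\varepsilon))R_n.$$
So $(x_n,\ell_n)/R_n$ is within $O(\sqrt\varepsilon)$ of $(v,m)$, and by induction it never leaves $U$. As $\varepsilon$ is arbitrary, it converges to $(v,m)$.

Now (12) gives $\ell_n\sim m^2\sum_{i<n}h_i$. For large $n$, the indices $i<n$ with $\ell_i\ge(1-\varepsilon)\ell_n$ therefore have $\sum h_i\ge1$. Since $\Lambda_i\ge h_i\exp(\ell_i)$, we obtain $\log\tau_n\ge(1-\varepsilon)\ell_n$. With Step 2, this gives $\ell_n\sim\log\tau_n$. By (7), the original sequence satisfies
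$$z_k=\tau_k^{-1+o(1)},\qquad z_k\lesssim1/\tau_k,\qquad x_k=(v/m+o(1))\log\tau_k.\tag{13}$$

**Step 4: reducing the dimension.** We choose a new subsequence. Start at a large $j_1$, and let $j_{n+1}$ be the first index with
$$h_n:=\lambda_{j_nj_{n+1}}z_{j_n}\ge n^{-9/10}.$$
Write $n$ for $j_n$ in subscripts, and put $H_n=\sum_{i<n}h_i$. By (13),
$$h_n\lesssim\min(1,\Delta\tau_n/\tau_n)\lesssim\Delta\log\tau_n.$$
Hence $n^{1/10}\lesssim H_n\lesssim\log\tau_n$. It follows that $h_n\asymp n^{-9/10}\asymp H_n^{-9}$ and $\Delta\tau_n=\tau_n^{1+o(1)}$. In particular, (7) and (8) apply to these windows. Every negative power of $\tau_n$ is $o(n^{-C})$ for all $C$.

Put $p_n=-\Delta x_n/h_n$ and $q_n=1-z_{n+1}/z_n<1$. Dividing (7) by $z_n$ gives
$$\tfrac\kappa2|\Delta x_n|^2/h_n\le q_n+\tau_n^{-b}.\tag{14}$$
So $q_n\ge-\tau_n^{-b}$ and $|\Delta x_n|\lesssim\sqrt{h_n}$. By (8), $(x_n,\log z_n,p_n,e_n)\in\Gamma_2$ with $e_n\le|q_n|+\tau_n^{-b}$. By (13) and Lemma 4.4(b) at $(v,-m)$,
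$$|\langle p_n,v\rangle+m|\lesssim|q_n|+h_n.\tag{15}$$

Define $\tilde x_n=Px_n\in v^\perp$ and $\tilde z_n=\log z_n+m\langle v,x_n\rangle$. Then
$$\Delta\tilde x_n=-h_nPp_n,\qquad\Delta\tilde z_n=\log(1-q_n)+O(\sqrt{h_n}).$$
We check the hypotheses of the proposition for this sequence, with steps $h_n$ and $\delta=H_n^{-2}$. Note that $\sqrt{h_n}=o(\delta)$.

- (C1) follows from (15) and Lemma 4.3(a,c), since $|q_n|\le|\Delta\tilde z_n|+O(\sqrt{h_n})$.
- (C2), with $\kappa/2$ in place of $\kappa$, follows from (14) and $\log(1-q_n)\le-q_n$.
- (C3) holds with $\xi_n=0$.
- By (15), $\Delta\langle v,x_n\rangle=O(h_n)$, so $\log\tau_n\lesssim H_n$. Then (13) gives $\tilde z_n=o(H_n)$.

By induction, $\tilde x_n$ is totally convergent. By (7), the intermediate positions are within $O(\sqrt{h_n})$ of $x_n$. Hence $\langle w,x_k\rangle$ has a limit for every $w\perp v$. For every other $w$ it tends to $\pm\infty$ by (13). ∎

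*Proof of Theorem 3.2.* Let $\xi_t=-\eta_t\zeta_t$ and fix $0<\varepsilon<2\alpha-1$. By Burkholder's inequality, for $p\ge2$ and $k<l\le2k$,
$$\mathbb E\Big|\sum_{k\le t<l}\xi_t\Big|^p\lesssim\big(\eta_k(\tau_l-\tau_k)\big)^{p/2}.$$
Take $p$ large. By Markov's inequality and Borel–Cantelli, almost surely, for all large $k$,
$$\Big|\sum_{k\le t<l}\xi_t\Big|^2\lesssim k^{\varepsilon-\alpha}(\tau_l-\tau_k).\tag{16}$$
This extends to all $l>k$, because the bounds $(2^rk)^{(\varepsilon+1-2\alpha)/2}$ on the norms of successive dyadic blocks decrease geometrically.

Fix such a path. Take $x_k=\theta_k$, $z_k=F(\theta_k)$, and the near-gradient described after Definition 4.2. For part (b), restrict it to a box containing the path.

Suppose $\alpha<1$. Condition (C1) is immediate. Since $|\Delta\theta_k|\lesssim k^{\varepsilon/2}\eta_k$, we have $E_{1/2}(k,k+1)\lesssim k^{\varepsilon-\alpha}$. Because $\alpha-\varepsilon>1-\alpha$, there is $c>0$ with $k^{\varepsilon-\alpha}=o(\tau_k^{-1-c})$. This gives (C2) and (C3), so Proposition 5.3 applies.

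Suppose $\alpha=1$. The steps, and by the dyadic bounds the tails of $\sum\xi_t$, are exponentially small in $\tau_t$. Sample the path at the first times with $\tau_t\ge n^{1/10}$. The new steps are $\lambda_n\asymp n^{-9/10}$. Since $\nabla F$ is bounded and Lipschitz, $\Delta x_n=-\lambda_n\nabla F(x_n)+O(\lambda_n^2)$. Thus (C1)–(C3) hold with $\delta=\tau_n^{-2}$, and Proposition 5.3 applies. The skipped iterates are within $O(\lambda_n)=O(\tau_n^{-9})$ of the sampled ones.

In part (b), a bounded totally convergent sequence converges. ∎

## 6 Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Each $J_i$ is a rational function of $\pi$ with no pole on the compact set of policies. Changing the agents' policies one at a time from a fixed reference policy shows that the same holds for $\Phi$. So $F(\theta)=-\Phi(\pi_\theta)$ satisfies the hypotheses of Theorem 3.2(a), and by (1) the algorithm is SGD on $F$.

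Almost surely, therefore, all differences of logits converge in $[-\infty,\infty]$. Hence $\pi_t$ has a limit $\pi_\infty$, and the stated rate holds. The noise series also converges almost surely, since $\sum\eta_t^2<\infty$. Fix such a path.

Fix an agent $i$ and a state $s$ with $\sum_t\eta_td^{\pi_t}(s)=\infty$. Write
$$x_t(a)=\theta_t(i,s,a),\qquad W_t(a)=\sum_{k<t}\eta_kd^{\pi_k}(s)\,\pi_{k,i}(a|s).$$
The sum $\sum_ax_t(a)$ is constant, because the entries of a softmax score vector sum to zero. By (1),
$$x_t(a)=\sum_{k<t}A_i^{\pi_k}(s,a)\,\Delta W_k(a)+O(1).\tag{17}$$

*Every $W_t(a)$ diverges.* Suppose $W_t(a)$ is bounded, so that $x_t(a)$ is bounded. If $x_t(b)-x_t(a)\to-\infty$ for some $b$, then $W_t(b)$ is bounded too. Then $x_t(b)$ is bounded, which is absurd. By total convergence, all the logits are therefore bounded below. Their sum is constant, so they are bounded. Then $\pi_{t,i}(a|s)$ is bounded away from zero and $W_t(a)\to\infty$, a contradiction.

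*Every limiting advantage is nonpositive.* Suppose $A_i^{\pi_\infty}(s,a)>0$. By (17), $x_t(a)\gtrsim W_t(a)\to\infty$. If $x_t(b)-x_t(a)\to-\infty$, then $W_t(b)=o(W_t(a))$, so $x_t(b)=o(x_t(a))$. Every other $b$ satisfies $x_t(b)\ge x_t(a)-O(1)$, by total convergence. The sum of the logits then diverges, a contradiction.

Let $\mathcal S_i$ be the set of states with positive discounted occupancy under $(\pi_i',\pi_{\infty,-i})$ for some $\pi_i'$. We claim that $\sum_t\eta_td^{\pi_t}(s)=\infty$ on $\mathcal S_i$. This is clear on the support of $\mu$. Let $P_t$ be the transition kernel that agent $i$ faces against $\pi_{t,-i}$. Then $P_t\to P_\infty$ and
$$d^{\pi_t}(s')\ge\gamma\,d^{\pi_t}(s)\,\pi_{t,i}(a|s)\,P_t(s'|s,a).$$
Since every $W_t(a)$ diverges, the property passes from $s$ to $s'$ whenever $\gamma P_\infty(s'|s,a)>0$. This proves the claim.

Thus $A_i^{\pi_\infty}\le0$ on $\mathcal S_i$. For any $\pi'=(\pi_i',\pi_{\infty,-i})$, the performance difference identity gives
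$$J_i(\pi')-J_i(\pi_\infty)=\sum_{s\in\mathcal S_i}d^{\pi'}(s)\sum_a\pi_i'(a|s)A_i^{\pi_\infty}(s,a)\le0.\qquad∎$$

*Proof of Theorem 3.3.* Take one agent, one state, $\gamma=0$, and two actions that both have reward $1$. The logit difference $y_t$ satisfies
$$\Delta y_t=2\eta_t\big(\mathbb 1\{a_t=1\}-\pi_t(1)\big).$$
It is a martingale with bounded increments. Almost surely, such a martingale either converges to a finite limit with summable conditional variances, or has $\limsup=+\infty$ and $\liminf=-\infty$.

The conditional variances are $4\eta_t^2\pi_t(1)\pi_t(2)$. If $y_t$ had a finite limit they would not be summable, since $\sum\eta_t^2=\infty$. Hence $\pi_t(1)$ has both $0$ and $1$ as limit points. ∎

Robertson et al. (2025) observe a related oscillation between tied actions at constant step size.

## 7 Discussion

Among step sizes $t^{-\alpha}$ with $\alpha\in[0,1]$, independent REINFORCE converges to a Nash equilibrium in every Markov potential game exactly when $\alpha>1/2$.

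Several questions remain. Our constants are random and come from compactness, and the rate we prove concerns the potential rather than the Nash gap. In the example of Theorem 3.3 every policy is an equilibrium, so the Nash gap might still vanish in all games when $\alpha\le1/2$. Finally, removing the factor $(\lambda/\lambda_-)^\epsilon$ from Proposition 5.2 would be a step toward covering all square-summable step sizes.

## Appendix A. Proofs deferred from Section 4

*Proof of Lemma 4.1.* First consider a definable family of nowhere vanishing $C^1$ functions on $(0,1)$. We claim that $\inf_u|h'/h|$ is bounded over the family. Otherwise, choose definably for each $s\ge1$ a member $h_s$ with $|h_s'/h_s|\ge s$ everywhere. By (O2), there are $u_1<u_2$ such that $|h_s(u_1)|$ and $|h_s(u_2)|$ have the same exponent as $s\to\infty$. The logarithm of their ratio is then bounded. But its absolute value is at least $s(u_2-u_1)$, a contradiction.

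For a general family, apply the claim to the affine reparameterizations of all restrictions on which $h$ is $C^1$ and nonzero. Any such interval on which $|h'/h|>M$ has length $O(1/M)$. By (O1), the set $\{|h'/h|>M\}$ consists of boundedly many such intervals and finitely many points. ∎

*Proof of Lemma 4.3.* By definable choice, a tame family of curves in the new set lifts to the original near-gradient. Put $Q=z'-\langle g,x'\rangle$. The new numerators in Definition 4.2 are, respectively,
$$Q+\langle g-\tilde g,x'\rangle,\qquad Q/z,\qquad Q+(\langle g,v\rangle+m)\langle v,x'\rangle.$$
Both $Q/e$ and $x'$ are tight, which proves all three parts. ∎

*Proof of Lemma 4.4.* By (O2), a logarithmic tame function of a logarithmic variable $R$ equals $cR+c'+o(1)$ as $R\to\infty$. By (O1), its derivative has a limit, which must be $c$. Also, the translates $u\mapsto\omega(R+u)$ of a tame map $\omega$ form a tame family of curves. Let $\Gamma$ be the given near-gradient.

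(a) If the statement fails, choose a tame $\omega(R)\in\Gamma$ with $z\le-R$ and $|g|+e\le\exp(-R)$. Then $x'$ is eventually bounded and $\lim z'\le-1$. So $(z'-\langle g,x'\rangle)/e\to-\infty$, contradicting tightness.

(b) Suppose the statement fails for each $a=1/n$, at a point $\omega_n$ and a number $R_n\ge n$. Put
$$q=\frac{|\langle g,v\rangle-\beta|}{1+|g|},\qquad\Gamma_M=\{\omega\in\Gamma:|\langle g,v\rangle-\beta|\ge Me\}\quad(M\ge1),$$
$$\psi_M(R)=\inf_{\omega\in\Gamma_M}\big(\|(x,z)-R(v,\beta)\|_\infty+|\log q|\big).$$
For $n\ge M$ we have $\omega_n\in\Gamma_M$ and $\exp(-R_n/n)\le q(\omega_n)\le|v|+|\beta|$. Hence $\psi_M(R_n)=o(R_n)$. Since $\psi_M$ is logarithmic and tame, it is bounded as $R\to\infty$.

Choose $\omega(M,R)\in\Gamma_M$ within $1$ of the infimum, tamely in $(M,R)$. For fixed $M$, as $R\to\infty$, we have $(x',z')\to(v,\beta)$ while $q$ stays bounded away from zero. So for large $R$,
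$$|z'-\langle g,x'\rangle|\ge\tfrac12|\langle g,v\rangle-\beta|\ge Me/2.$$
The curves $u\mapsto\omega(M,R+u)$ contradict tightness. ∎

*Proof of Lemma 4.5.* The rescalings form a definable family, because $x-x^\circ$ and $z-z^\circ$ are bounded. By (O3), $\Gamma_\infty$ is definable.

We first show that it is a near-gradient. Given a definable family of curves in $\Gamma_\infty$, choose almost nearest points in the rescalings, definably in all parameters including the accuracy. Rescaling preserves the quotient $(z'-\langle g,x'\rangle)/e$. So the quotients of all these approximating curves form one tight family.

For each original curve, the approximations converge pointwise, and their derivatives converge in measure. Indeed, by (O1), the set where a coordinate of the difference is $C^1$ with derivative above $\epsilon$, or below $-\epsilon$, has boundedly many components. If its measure did not tend to zero, it would contain a fixed interval along a subsequence, contradicting pointwise convergence. The quotients therefore converge in measure, and tightness passes to the limit.

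Now suppose $Y_k$ is closed and definable, with dimension at most $k$. Let $S$ be the set of points near which $Y_k$ is a $k$-dimensional $C^1$ manifold. Let $Z\subset S$ be the definable set of points at which no constant $C_p$ exists.

Suppose $\dim Z=k$. Then there are a definable chart and a coordinate vector field $(v,\beta)$ such that, at every point $p$ of some open subset of $S$,
$$\sup\{|\langle g,v\rangle-\beta|/e:(p,g,e)\in\Gamma_\infty\}=\infty.$$
Along a segment of that coordinate direction, choose $(g,e)$ definably with the quotient greater than a parameter $M$. This contradicts the near-gradient property. So $\dim Z<k$, and we take $Y_{k-1}$ to be the closure of $(Y_k\setminus S)\cup Z$. ∎

## Appendix B. Proof deferred from Section 5

*Proof of Lemma 5.1.* Put $A=|z_n-z_0|+K\varphi(\Lambda)$. The hypothesis gives $|z_k-z_0|\le A$, and then (C1) gives $e_k\le3A$. Let $|X_k-X_l|\le|x_k-x_l|$ for all $k,l$, and put
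$$I(i,j)=\sum_{i\le k<j}\lambda_k\langle X_k-X_i,g_k\rangle.$$
By Proposition 4.6, it suffices to show $|I(0,n)|\lesssim\Lambda A$, with a constant depending only on $\kappa$ and $\epsilon$.

For $i<l<j$, (C3) gives
$$|I(i,j)-I(i,l)-I(l,j)|=\Big|\Big\langle X_l-X_i,\sum_{l\le k<j}\lambda_kg_k\Big\rangle\Big|\lesssim|x_l-x_i|^2+|x_j-x_l|^2+\delta\lambda_{lj}.$$
At level $q$, cut the chain at the first grid points at or after the multiples of $2^{-q}\Lambda$. These partitions are nested. Stop at the first level with $2^{-q}\Lambda\le B\lambda_-$.

At level $q$ there are at most $2^q$ pieces, each of duration at most $\Lambda_q=3\cdot2^{-q}\Lambda$. On each piece $(i,j)$,
$$\tfrac\kappa2|x_j-x_i|^2\le\Lambda_q\big(z_i-z_j+K\varphi(\Lambda_q)\big).$$
The heights telescope, and $\delta\le\varphi(\Lambda_q)$. So the total cost of refining to level $q$ is at most a constant times
$$\Lambda\big(2^{-q}|z_n-z_0|+2^{-\epsilon q}K\varphi(\Lambda)\big).$$
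These costs sum to $O(\Lambda A)$.

A piece at the last level has at most $2B$ steps. By Cauchy–Schwarz, (C2) and (C3),
$$|I(i,j)|\lesssim\lambda_{ij}\sum_{i\le k<j}\frac{|\Delta x_k|^2+|\xi_k|^2}{\lambda_k}\lesssim\Lambda_q(z_i-z_j+4B\delta).$$
Summing over these pieces gives $O(\Lambda A)$ as well. ∎
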